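Claude

*Autonomous unpublished manuscript*

УДК / UDC 519.853.62

# Accelerated Gradient Sliding for All Partial Sums at Once

**Abstract.** Gradient sliding queries each term of a sum only as often as the smoothness of that term requires. We show that one method can do this for all partial sums simultaneously. For a $\mu$-strongly convex sum of $n$ convex $L_i$-smooth terms, it accesses any fixed set $G$ of terms in $\tilde O\big(1+\sqrt{\sum_{i\in G}L_i/\mu}\big)$ rounds on average, without knowing $G$. A lower bound for randomized methods matches this up to a factor $O(\sqrt{\log 2n})$, and up to a constant for single terms.

## 1. Introduction

The terms of an empirical risk seldom cost the same to evaluate. For this reason one counts the calls to each of them separately. The accelerated sliding of Lan and Ouyang [2] attains the optimal count for each of two smooth functions. Dvinskikh, Omelchenko, Gasnikov and Tyurin [1] combined sliding with variance reduction when one of the two functions is itself a long sum, under a restriction on the smoothness constants. The same restriction appears in [3].

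Later sliding methods allow a nonconvex term [4] or unknown constants [5]. Others allow many terms, with constants that grow exponentially in their number [6, 7]. For long sums, the optimal total number of calls is known up to logarithms [8, 9], also for unequal smoothness constants [10, 11]. Mini-batching makes the total number of parallel rounds optimal as well [8]. Trade-offs between full and sampled queries are studied in [12].

These results count accesses either to single terms or to the whole sum. Many costs lie in between. A disk block is read, a network link is used, or a slow machine is waited for whenever *at least one term of some set* is needed. One partition known in advance can be handled by merging its parts into single terms, but this increases the number of gradients computed. To our knowledge, no earlier method is near-optimal for all sets together. For a set of $\sqrt m$ terms out of $m$, the methods of [1], [2] and [8] all lose a factor $m^{1/4}$.

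In Section 2 we construct a method that is near-optimal for every set. Its guarantee contains the main theorem of [1], without the restrictions and the hidden logarithms. We then prove a lower bound for every way of pricing the sets. Section 3 treats nonsmooth and non-strongly convex problems and three concrete cost models.

## 2. Main results

The problem studied in [1] is
$$
F(x)=f(x)+\frac1m\sum_{k=1}^m g_k(x)\to\min_{x\in\mathbb R^d}. \tag{1}
$$
Here $f$ and $g_k$ are convex, their gradients are $L_f$- and $L_g$-Lipschitz in the Euclidean norm, and $F$ is $\mu$-strongly convex. Theorem 1 of [1] assumes $\mu\ll L_f$, $m\le L_g/\mu$ and $mL_f\le L_g$. It gives $\tilde O(\sqrt{L_f/\mu})$ calls to $\nabla f$ and $\tilde O(\sqrt{mL_g/\mu})$ calls to the $\nabla g_k$, where $\tilde O$ hides logarithmic factors.

We regard (1) as the case $n=m+1$ of the problem
$$
F(x)=\sum_{i=1}^n f_i(x)\to\min_{x\in\mathbb R^d}, \tag{2}
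$$
where $f_i$ is convex and $L_i$-smooth, $L_i>0$, and $F$ is $\mu$-strongly convex. Let $x_*$ be the minimizer and $F_*=F(x_*)$. For a nonempty set $G\subseteq\{1,\dots,n\}$ put
$$
\kappa_i=L_i/\mu,\qquad \kappa_G=\sum_{i\in G}\kappa_i,\qquad \kappa=\sum_{i=1}^n\kappa_i\ge1 .
$$

A method works in *rounds*. In each round it submits a list of pairs $(i,x)$, chosen from its random bits and the earlier answers, and receives the gradients $\nabla f_i(x)$. Each pair is one *call*. A round *touches* $G$ if its list contains an index from $G$. Let $N(G)$ be the number of such rounds.

The partial sum $\sum_{i\in G}f_i$ is $\mu\kappa_G$-smooth, so the natural target is $N(G)\approx\sqrt{\kappa_G}$ for every $G$.

Our method uses three known devices:

- the pull of the iterate towards an anchor point, from Katyusha [8];
- a telescoping estimator over nested anchors, from nested variance reduction in nonconvex optimization [13];
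- a separate averaged sequence for each term, as in [2, 14].

What we add is a pull at every dyadic time scale. It controls the variance of all levels of the estimator. Most of the required gradients are then taken at points known long in advance, so they can be requested together.

### One stage of the method

A stage maps a point $\bar x$ to a point $\bar x^+$. Let $J$ be the least integer with $4^J\ge4\kappa$, and put $T=2^J$, $h=1/T$. For $0\le j\le J$, split the steps $1,\dots,T$ into $2^j$ consecutive *blocks of level $j$*, of equal length. Let $j_i$ be the least integer $j\ge0$ with $4^j\ge\kappa_i$. Then $j_i\le J-1$.

Put $\Lambda=\log_2(2n)$ and
$$
\omega(r)=\frac1{2r^2}+\frac{\Lambda}{(\Lambda+r)^2},\qquad r=1,2,\dots
$$
We use the following elementary properties:
$$
\sum_{r\ge1}\omega(r)<2,\qquad \omega(r)\le(1+s)^2\,\omega(r+s)\quad(s\ge0), \tag{3}
$$
$$
1/\omega(r)\le 2r^2\quad(r\ge1),\qquad 1/\omega(r)\le4\Lambda\quad(r\le\Lambda). \tag{4}
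$$

All terms share one sequence $z_0=\bar x,z_1,\dots,z_T$. Each term $i$ also has its own weights and points. We omit the index $i$ when it is fixed, and sums over $j$ run over $j_i\le j\le J-1$. Set
$$
\omega_j=\omega(j-j_i+1),\qquad \alpha_j=2^jh\,\omega_j,\qquad
A_t=3-\sum_j\omega_j+th,\qquad B_t=A_t+\sum_j\alpha_j .
$$
By (3), $B_t\ge A_t\ge1$ and $\alpha_j\le2\alpha_{j+1}$.

Let $u_0=\bar x$. For $j_i\le j\le J-1$, the *anchor* $w_t^j$ equals $\bar x$ if $t$ lies in the first block of level $j$. Otherwise it is the mean of the points $u_s$ over the preceding block of level $j$. The top point $w^J_t$ and the point $u_t$ are the convex combinations
$$
\begin{aligned}
B_tw_t^J&=A_{t-1}u_{t-1}+\sum_j\alpha_jw_t^j+hz_{t-1},\\
B_tu_t&=A_{t-1}u_{t-1}+\sum_j\alpha_jw_t^j+hz_t .
\end{aligned} \tag{5}
$$

Draw independent coins $\xi_{it}^j\in\{0,1\}$, for $j_i\le j\le J-1$, with
$$
\Pr(\xi^j_{it}=1)=p_{ij}=\min\{1,\;24\kappa_ih^2/\alpha_{ij}\}.
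$$
Step $t$ first computes the points $w^J_{it}$. It then sets
$$
v_t=\sum_{i=1}^n\Big[\nabla f_i(w_{it}^{j_i})+\sum_j\frac{\xi_{it}^j}{p_{ij}}\big(\nabla f_i(w_{it}^{j+1})-\nabla f_i(w_{it}^{j})\big)\Big],
\qquad z_t=z_{t-1}-\frac{2h}{\mu}v_t, \tag{6}
$$
and finally computes the points $u_{it}$. The output of the stage is
$$
\bar x^+=\frac14\Big(3\bar x+h\sum_{t=1}^Tz_t\Big).
$$

It remains to say when the gradients are requested. All coins are drawn at the beginning of the stage. At most one round is made per step, just before (6), according to two rules.

1. The gradient $\nabla f_i(w_{it}^{j_i})$ is constant on each block of level $j_i$. It is requested at the first step of that block.
2. The pair $\nabla f_i(w_{it}^{j+1}),\nabla f_i(w_{it}^j)$ is constant on each block of level $j+1$, and both points are known at the first step of that block. The pair is requested at that step if $\xi_{it}^j=1$ for some $t$ in the block, and is not requested otherwise.

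Future coins affect only the timing of the requests. The points $z_{t-1}$ and $w_{it}^j$ depend only on the coins of steps $1,\dots,t-1$.

### Progress in one stage

Write $e_{it}^j=\|\nabla f_i(w_{it}^j)-\nabla f_i(w_{it}^J)\|^2$, so that $e_{it}^J=0$. The terms are evaluated at different points, but each of them yields a bound at the same point $\bar x^+$.

**Lemma 1.** *For every $i$ and every outcome of the coins,*
$$
4f_i(\bar x^+)-3f_i(\bar x)-f_i(x_*)\le\sum_{t=1}^T\Big[h\langle\nabla f_i(w^J_{it}),z_t-x_*\rangle+\frac{L_ih^2}{2}\|z_t-z_{t-1}\|^2-\sum_j\frac{\alpha_{ij}}{2L_i}e_{it}^j\Big].
$$

*Proof.* Let $l_t$ be the linearization of $f_i$ at $w_t^J$. By (5), $u_t-w_t^J=h(z_t-z_{t-1})/B_t$. Smoothness and $B_t\ge1$ give
$$
B_tf_i(u_t)\le A_{t-1}l_t(u_{t-1})+\sum_j\alpha_jl_t(w_t^j)+h\,l_t(z_t)+\frac{L_ih^2}{2}\|z_t-z_{t-1}\|^2 .
$$
By convexity,
$$
l_t(u_{t-1})\le f_i(u_{t-1}),\qquad l_t(z_t)\le f_i(x_*)+\langle\nabla f_i(w_t^J),z_t-x_*\rangle .
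$$
For the anchors we use the stronger inequality $l_t(w_t^j)\le f_i(w_t^j)-e^j_{it}/(2L_i)$, valid for convex $L_i$-smooth functions [15, Theorem 2.1.5]. After summing over $t$, it is enough to show that
$$
A_Tf_i(u_T)-A_0f_i(\bar x)+\sum_j\alpha_j\sum_{t=1}^T\big(f_i(u_t)-f_i(w_t^j)\big)\ge4f_i(\bar x^+)-3f_i(\bar x). \tag{7}
$$

The length of a block of level $j$, multiplied by $\alpha_j$, equals $\omega_j$. By Jensen's inequality, the sum of $\alpha_jf_i(u_t)$ over such a block is at least $\omega_j$ times the value of $f_i$ at the next anchor. The blocks therefore telescope. If $w_+^j$ is the mean of $u_t$ over the last block of level $j$, the left side of (7) is at least
$$
A_Tf_i(u_T)+\sum_j\omega_jf_i(w_+^j)-3f_i(\bar x).
$$
Summing the second line of (5) over $t$ and telescoping in the same way gives
$$
A_Tu_T+\sum_j\omega_jw_+^j=3\bar x+h\sum_{t=1}^Tz_t=4\bar x^+ .
$$
Since $A_T+\sum_j\omega_j=4$, one more use of Jensen's inequality proves (7). ∎

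**Lemma 2.** $\ \mathbb E F(\bar x^+)-F_*\le\frac78\,(F(\bar x)-F_*)$.

*Proof.* Put $\zeta_t=\sum_i\nabla f_i(w_{it}^J)-v_t$. Let $\mathbb E_t$ denote expectation given the coins of the earlier steps. The sum over $j$ in (6) telescopes in expectation, so $\mathbb E_t\zeta_t=0$.

The coins are independent, and the variance of $\xi_{it}^j/p_{ij}$ is $1/p_{ij}-1\le\alpha_{ij}/(24\kappa_ih^2)$. Using $\alpha_{ij}\le2\alpha_{i,j+1}$ and $e^J_{it}=0$, we obtain
$$
\frac{2h^2}{\mu}\,\mathbb E_t\|\zeta_t\|^2\le\sum_i\sum_j\frac{\alpha_{ij}}{12L_i}\cdot2\big(e_{it}^j+e_{it}^{j+1}\big)\le\sum_i\sum_j\frac{\alpha_{ij}}{2L_i}e_{it}^j . \tag{8}
$$

The update (6) and Young's inequality give
$$
h\langle v_t,z_t-x_*\rangle=\frac\mu4\big(\|z_{t-1}-x_*\|^2-\|z_t-x_*\|^2-\|z_t-z_{t-1}\|^2\big),
$$
$$
h\langle\zeta_t,z_t-x_*\rangle\le h\langle\zeta_t,z_{t-1}-x_*\rangle+\frac{2h^2}{\mu}\|\zeta_t\|^2+\frac\mu8\|z_t-z_{t-1}\|^2 .
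$$

Sum Lemma 1 over $i$, substitute these two relations and take expectations. The total coefficient of $\|z_t-z_{t-1}\|^2$ is nonpositive, because $\frac12h^2\sum_iL_i\le\mu/8$. The terms linear in $\zeta_t$ have mean zero, and the quadratic ones are absorbed by (8). What remains is
$$
4\,\mathbb EF(\bar x^+)-3F(\bar x)-F_*\le\frac\mu4\|\bar x-x_*\|^2\le\frac12\big(F(\bar x)-F_*\big).\qquad∎
$$

### Accesses in one stage

Put
$$
\lambda_G=\min\big\{\log_2(2|G|),\ \sqrt{\log_2(2n)}\big\}\ge1 .
$$

**Lemma 3.** *In one stage, the expected number of rounds touching $G$ is $O(1+\lambda_G\sqrt{\kappa_G})$. The expected number of calls to $\nabla f_i$ is $O(1+\sqrt{\kappa_i})$.*

*Proof.* Let $q$ be the least integer $q\ge0$ with $2^q\ge\lambda_G\sqrt{\kappa_G}$. Then $2^q\le1+2\lambda_G\sqrt{\kappa_G}$, and $r_i:=q-j_i+1\ge1$ for all $i\in G$. If $q\ge J$, the whole stage has at most $2^q$ rounds. So assume $q<J$.

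Consider the requests for the terms of $G$. Those made under rule 1, and those made under rule 2 with $j<q$, all occur at first steps of blocks of level $q$. They occupy at most $2^q$ rounds.

Every other request is caused by a coin $\xi^j_{it}=1$ with $j\ge q$. By (3) and $\sum_{s\ge0}(1+s)^22^{-s}=12$, the expected number of such coins is
$$
\sum_{i\in G}\sum_{j=q}^{J-1}Tp_{ij}\le\sum_{i\in G}\sum_{s\ge0}\frac{24\kappa_i}{2^{q+s}\,\omega(r_i+s)}\le\frac{288}{2^q}\sum_{i\in G}\frac{\kappa_i}{\omega(r_i)} . \tag{9}
$$

Split the last sum in two. If $r_i\le\log_2(2|G|)$, then (4) gives $1/\omega(r_i)\le4\lambda_G^2$. These indices contribute at most $4\lambda_G^2\kappa_G\le4\cdot4^q$ in total.

If $r_i>\log_2(2|G|)$, use $\kappa_i\le4^{j_i}=4^{q+1-r_i}$ and the bound $r^22^{-r}\le9/8$ for integers $r\ge1$:
$$
\frac{\kappa_i}{\omega(r_i)}\le8\cdot4^q\,r_i^2\,4^{-r_i}\le9\cdot4^q\,2^{-r_i}\le\frac{9\cdot4^q}{2|G|}.
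$$
Hence (9) is $O(2^q)$, which proves the first claim.

For $G=\{i\}$ we have $q=j_i$. Rule 1 makes $2^q$ calls, and each coin counted in (9) causes at most two more. This proves the second claim. ∎

Now run $\lceil8\ln(1/\varepsilon)\rceil$ stages with fresh coins, each starting at the output of the previous one. A stage has at most $T\le4\sqrt\kappa$ rounds. Lemmas 2 and 3 give the following result.

**Theorem 1.** *Given $L_1,\dots,L_n$, $\mu$, a point $x_0$ and $0<\varepsilon\le1/2$, the method returns a point $x$ with $\mathbb EF(x)-F_*\le\varepsilon(F(x_0)-F_*)$. For every fixed nonempty set $G$ of terms of (2),*
$$
\mathbb E\,N(G)=O\Big(\big(1+\lambda_G\sqrt{\kappa_G}\big)\log\frac1\varepsilon\Big).
$$
*The method makes $O((1+\sqrt{\kappa_i})\log\frac1\varepsilon)$ calls to $\nabla f_i$ in expectation, and $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds in total. All constants are absolute.*

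*In particular, for problem (1) with arbitrary $m,L_f,L_g,\mu$, the following hold together in expectation:*

- *$\nabla f$ is called $O\big((1+\sqrt{L_f/\mu})\log\frac1\varepsilon\big)$ times;*
- *the $\nabla g_k$ are called $O\big((m+\sqrt{mL_g/\mu})\log\frac1\varepsilon\big)$ times in total;*
- *any fixed set of $b$ functions $g_k$ is touched in $O\big(\big(1+\sqrt{bL_g\log(2m)/(m\mu)}\big)\log\frac1\varepsilon\big)$ rounds.*

The first two estimates are those of [1], freed from its restrictions. They are close to what non-uniform sampling gives [10, 11]. The main gain is the third estimate. A method that samples one term per round, with frequencies proportional to $\sqrt{\kappa_i}$, touches $G$ about $\sum_{i\in G}\sqrt{\kappa_i}$ times. Theorem 1 replaces this by $\sqrt{\sum_{i\in G}\kappa_i}$, which is up to $\sqrt{|G|}$ times smaller, at the price of the factor $\lambda_G$.

### Optimality

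We show that knowing in advance which sets matter helps very little. Give each set a price $c_G\ge0$, and define
$$
\mathcal C=\sum_Gc_GN(G),\qquad \Sigma=\sum_Gc_G\sqrt{\kappa_G}.
$$
Thus $\mathcal C$ is the cost of a run. Assume that
$$
\kappa\ge2,\qquad \Sigma>0,\qquad \kappa_G\ge1\ \text{ whenever } c_G>0. \tag{10}
$$
Under the assumptions of [1], every nonzero system of prices satisfies (10).

Consider a randomized method that starts at $x_0=0$ and has the accuracy stated in Theorem 1 on all problems (2) with the given constants. It may receive function values along with gradients. Suppose it makes at most $Q$ calls, where $Q$ is arbitrary but independent of the dimension. Let $\varepsilon$ be smaller than a suitable absolute constant.

The hard problem contains one copy of Nesterov's chain [15] for each priced set. The chains are hidden by a random rotation and a flat zone, as in [9]. Distant queries are made uninformative, in the spirit of [16].

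**The functions.** Below, $G$ ranges over the sets with $c_G>0$. Put $\pi_G=c_G\sqrt{\kappa_G}/\Sigma$, so that $\sum_G\pi_G=1$. Let $\theta>0$ be an absolute constant fixed below, and let $\rho_G\in(0,1)$ solve
$$
\theta\kappa_G(1-\rho_G)^2=\rho_G .
$$
Then
$$
\ln(1/\rho_G)\le\rho_G^{-1/2}-\rho_G^{1/2}=(\theta\kappa_G)^{-1/2}. \tag{11}
$$
Choose $\ell\ge1$ with $\rho_G^{2\ell+2}\le\sqrt\varepsilon/2$ for all $G$. Let $y\in\mathbb R^D$ have coordinates $y_{G,t}$, $0\le t\le\ell$. For $\eta\ge0$ put
$$
\psi(s)=\tfrac12(|s|-\eta)_+^2,\qquad H_G(y)=\sum_{t=0}^{\ell-1}\psi(y_{G,t}-y_{G,t+1})+(1-\rho_G)\psi(y_{G,\ell}).
$$
Different chains use disjoint coordinates. Hence $\sum_{G\ni i}H_G$ is convex and $4$-smooth, and it vanishes at $0$ together with its gradient.

Let $U$ be a $d\times D$ matrix with orthonormal columns, and write $y=U^\top x$. Fix a $C^2$ function $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. By the product rule, $\chi(\|x\|)\sum_{G\ni i}H_G(y)$ has a $\Gamma$-Lipschitz gradient for an absolute constant $\Gamma$. Set $\theta=1/(6\Gamma)$, $a_G=\frac12\sqrt{\pi_G(1-\rho_G^2)}$, and
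$$
f_i(x)=\frac{L_i}{\kappa}\Big(\frac12\|x\|^2-\sum_G\frac{a_G\,y_{G,0}}{1-\rho_G}\Big)+\theta L_i\Big[\chi(\|x\|)\sum_{G\ni i}H_G(y)+\Gamma(\|x\|-1)_+^2\Big].
$$

The square bracket is $3\Gamma$-smooth, and it is convex on the ball $\|x\|\le2$. Outside this ball the Hessian of $(\|x\|-1)^2$ is at least the identity, so the bracket is locally convex there. Being $C^1$, it is convex everywhere. Since $\kappa\ge2$, each $f_i$ is convex and $L_i$-smooth. The sum $F$ is $\mu$-strongly convex.

**The minimizer.** On the unit ball,
$$
\frac{F(x)}\mu=\frac12\|x\|^2+\sum_G\Big(\theta\kappa_GH_G(y)-\frac{a_G\,y_{G,0}}{1-\rho_G}\Big).
$$
Let $y^*_{G,t}=a_G\rho_G^t$, so that $\|y^*\|\le1/2$. For $\eta=0$, the equation defining $\rho_G$ shows that $\nabla F(Uy^*)=0$. In this case
$$
F(0)-F_*=\frac\mu2\sum_G\frac{a_G^2}{1-\rho_G}\le\frac\mu4 .
$$
As $\eta\to0$, the function $F$ converges to its version with $\eta=0$, uniformly in $x$, $U$ and $d$. By strong convexity the minimizers converge too. Fix $\eta>0$, independent of $U$ and $d$, such that
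$$
F(0)-F_*\le\frac\mu2,\qquad \|x_*-Uy^*\|+\eta\sqrt D\le\frac{\varepsilon^{1/4}}{10}. \tag{12}
$$

**What the method can learn.** Draw $U$ uniformly at random. Declare the columns $(G,0)$ revealed at the start. After each round touching $G$, reveal the next column of chain $G$, if there is one.

Consider a modified oracle that deletes from every $H_G$ the summands involving only columns hidden at the start of the current round. The function $f_i$ contains only the chains with $G\ni i$. So the modified answers depend only on the columns revealed by the end of the round.

In a run with this oracle, condition on the random bits of the method and on the columns revealed so far. The next queries, or the output, are then fixed. Each hidden column is uniform on the unit sphere of a subspace of dimension at least $d-D$. By Chebyshev's inequality, its inner product with a fixed point of norm at most $3$ exceeds $\eta/2$ in absolute value with probability at most $36/(\eta^2(d-D))$.

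Take a union bound over at most $Q+1$ points and $D$ columns. For large $d$, the following event $\mathcal E$ has probability at least $3/4$: every query, and the output, either has norm greater than $3$ or has all its currently hidden coordinates in $[-\eta/2,\eta/2]$.

On $\mathcal E$, the deleted summands affect neither values nor gradients at the queries. Hence the true and the modified runs coincide.

**The error.** Suppose that $\mathcal E$ holds and $\mathcal C\le\frac{\sqrt\theta}8\Sigma\ln\frac1\varepsilon$. By Jensen's inequality, (11) and $\kappa_G\ge1$,
$$
\sum_G\pi_G\rho_G^{2N(G)+2}\ge\exp\Big(-\frac2{\sqrt\theta}\Big(\frac{\mathcal C}\Sigma+1\Big)\Big)\ge\sqrt\varepsilon,
$$
where the last step uses that $\varepsilon$ is small. The part of $y^*$ still hidden at the end therefore has squared norm at least
$$
\sum_G\frac{\pi_G}4\big(\rho_G^{2N(G)+2}-\rho_G^{2\ell+2}\big)\ge\frac{\sqrt\varepsilon}8 .
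$$
If the output $x$ has norm at most $3$, then (12) gives $\|x-x_*\|\ge\varepsilon^{1/4}/4$. If its norm is greater than $3$, the same bound is immediate. Thus
$$
F(x)-F_*\ge\frac{\mu\sqrt\varepsilon}{32}\ge\frac{\sqrt\varepsilon}{16}\big(F(0)-F_*\big).
$$
By Markov's inequality, so large an error has probability at most $16\sqrt\varepsilon\le1/4$. It follows that $\mathcal C>\frac{\sqrt\theta}8\Sigma\ln\frac1\varepsilon$ with probability at least $1/2$. Fixing a matrix $U$ whose expected cost is at least the average, we have proved the following.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let (10) hold and $0<\varepsilon\le\varepsilon_0$. Suppose that a randomized method guarantees $\mathbb EF(x)-F_*\le\varepsilon(F(x_0)-F_*)$ for all problems (2) with constants $L_1,\dots,L_n,\mu$, and that its number of calls is bounded independently of $d$. Then on some such problem*
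$$
\mathbb E\sum_Gc_GN(G)\ \ge\ c\sum_Gc_G\sqrt{\kappa_G}\,\ln\frac1\varepsilon .
$$

The method of Theorem 1 never sees the prices. Under (10), its expected cost is nevertheless within a factor $O(\sqrt{\log2n})$ of the best worst-case cost of a method designed for those prices. The factor is constant when only sets of bounded size are priced. We do not know whether it can be removed in general.

The estimates count oracle accesses only. The method must also store the gradients requested in advance, and it may evaluate one term at up to $J+1$ points in a round.

## 3. Application

Theorem 1 carries over to the nonsmooth convex problems considered in [1]. Let the $g_k$ be convex and $M$-Lipschitz with computable proximal maps, and let $\|x_0-x_*\|\le R$. Strong convexity is not assumed.

For a target accuracy $\delta$, replace each $g_k$ by its Moreau envelope with $L_g=M^2/\delta$ (see [17]). Add $\frac{\delta}{2R^2}\|x-x_0\|^2$ as one more term. Each change costs at most $\delta/2$ in accuracy. We obtain expected accuracy $2\delta$ with $\tilde O(1+\sqrt{L_fR^2/\delta})$ calls to $\nabla f$. Any fixed set of $b$ functions $g_k$ is touched in $\tilde O(1+\sqrt{b/m}\,MR/\delta)$ rounds.

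Now return to the smooth problem (1). Write $\kappa_f=L_f/\mu$ and $\kappa_g=L_g/\mu$, and assume $\kappa_f\ge1$ and $\kappa_g\ge m$. The three examples below price the accesses to the $g_k$. The same method, with the same parameters, serves all three. By Theorem 2, its cost in each is optimal up to logarithms among methods that work in rounds.

**Storage in blocks.** Let the $g_k$ be stored in $m/b$ blocks of size $b$, and let a round pay for every block it reads. The method makes
$$
\tilde O\Big(\frac mb\sqrt{\frac{b\kappa_g}m}\Big)=\tilde O\big(\sqrt{m\kappa_g/b}\big)
$$
reads, for every $b$ and every layout. It still computes only $\tilde O(\sqrt{m\kappa_g})$ gradients. Sampling single terms needs $\sqrt b$ times more reads. Sampling whole blocks needs $\sqrt b$ times more gradients.

**Slow machines.** Let $g_k$ be held by a machine with response time $\tau_k$, unknown to the method. A round lasts as long as its slowest participant. With $G_s=\{k:\tau_k>s\}$, the total time is $\int_0^\infty N(G_s)\,ds$. Its expectation is
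$$
\tilde O\Big(\sqrt{\kappa_g}\int_0^\infty\sqrt{|G_s|/m}\;ds\Big).
$$
Suppose that $\sqrt m$ machines have $\tau_k=\sqrt m$ and the others have $\tau_k=1$. The time is then $\tilde O(m^{1/4}\sqrt{\kappa_g})$.

The methods of [1, 2] give $\tilde O(m^{1/2}\sqrt{\kappa_g})$. So does Katyusha with any batch size $b$. It makes $\tilde O((1+\sqrt m/b)\sqrt{\kappa_g})$ rounds, and each meets a slow machine with probability of order $\min\{1,b/\sqrt m\}$.

**Economies of scale.** Let a round involving $s$ distinct functions $g_k$ cost $\phi(s)$, where $\phi$ is concave and nondecreasing and $\phi(0)=0$. On $\{0,\dots,m\}$ we can write
$$
\phi(s)=\sum_{b=1}^m\gamma_b\min\{s,b\},\qquad\gamma_b\ge0 .
$$
A uniformly random set of $\lceil m/b\rceil$ indices meets a given set of size $s$ with probability between $1-e^{-s/b}$ and $\min\{1,2s/b\}$. So, up to constants, the cost $\min\{s,b\}$ is obtained by spreading a total price $b$ evenly over the sets of size $\lceil m/b\rceil$.

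The optimal cost is therefore $\tilde\Theta\big(\sqrt{\kappa_g}\sum_b\gamma_b\sqrt b\big)$. For $\phi(s)=\sqrt s$ we have $\gamma_b=\Theta(b^{-3/2})$ for $b<m$ and $\gamma_m=\Theta(m^{-1/2})$. The optimal cost is then $\tilde\Theta(\sqrt{\kappa_g})$, with no power of $m$. The mini-batch estimate of [8] gives at best $\tilde O(m^{1/4}\sqrt{\kappa_g})$.

Table 1 compares the methods in the regime $mL_f\le L_g$, where all of them apply. Logarithmic factors are omitted.

| Method | Calls to $\nabla f$ | Calls to all $\nabla g_k$ | Rounds touching a given set of $b$ functions $g_k$ |
|---|---|---|---|
| Accelerated sliding [2] | $\sqrt{\kappa_f}$ | $m\sqrt{\kappa_g}$ | $\sqrt{\kappa_g}$ |
| Sliding with variance reduction [1, 3] | $\sqrt{\kappa_f}$ | $\sqrt{m\kappa_g}$ | $b\sqrt{\kappa_g/m}$ |
| Katyusha, batch size $\sqrt m$ [8] | $\sqrt{\kappa_g}$ | $\sqrt{m\kappa_g}$ | $\min\{b,\sqrt m\}\sqrt{\kappa_g/m}$ |
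| Theorem 1 | $\sqrt{\kappa_f}$ | $\sqrt{m\kappa_g}$ | $\sqrt{b\kappa_g/m}$ |
| Lower bound, Theorem 2 | $\sqrt{\kappa_f}$ | $\sqrt{m\kappa_g}$ | $\sqrt{b\kappa_g/m}$ |

*Table 1. Access counts for problem (1).*
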